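# The Price of Random Starts in Selective Inference for Latent Group Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent group panel models are usually estimated by running a clustering algorithm from $L$ random starts and keeping the best fit. The selective test of Akgün and Okui (2025) conditions on the iterations of a run, but not on the comparison between runs. We study their clusterwise regression test under fixed regressors and Gaussian errors with known variance, where it is exact for $L=1$. At nominal level $\alpha$, the supremum of its size over designs is exactly $1-(1-\alpha)^L$. The supremum is approached with three regressors, two correctly specified groups and one restriction, using highly unequal, rank-deficient unit designs. It is also approached under a common design of growing dimension. In the three-regressor class, no positive nominal level restores validity conditional on the estimated groups once $L\ge2$. In that class, every test of correct size needs an effect of order $\sqrt{\log L}$ standard errors to have nontrivial worst-case conditional power. Finally, we construct a pooled $p$-value that needs no further runs and whose worst-case unconditional size lies between $1-e^{-\alpha}$ and $\alpha$ for every $L$.

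## 1. Introduction

Latent group structures are a common way to model heterogeneous coefficients in panel data (Lin and Ng, 2012; Bonhomme and Manresa, 2015). Their least squares criterion has many local minima. Researchers therefore run the clustering algorithm many times and report the solution with the smallest criterion.

Akgün and Okui (2025), henceforth AO, test linear hypotheses on the coefficients of the estimated groups. They compare the Wald statistic with a $\chi^2$ distribution truncated to the values that reproduce every iteration of the algorithm. They also keep the best of many starts, using 10,000 in their growth application. Their Appendix A argues that the initialization adds no constraint because the starting labels are independent of the data.

That argument is correct for each run separately. The start of the *winning* run, however, is chosen by the data, and the truncation formulas contain no comparison of criterion values. This paper asks how much of the exactness result survives that choice, and how well any other test could do. We obtain four results under Gaussian errors with known variance.

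First, the worst-case size is $1-(1-\alpha)^L$, as if the researcher had reported the smallest of $L$ independent $p$-values. The upper bound is elementary. Sharpness requires runs on the same data to give nearly independent $p$-values, and the criterion to rank the runs by those $p$-values. We achieve this with three regressors and two groups, for the hypothesis in AO's Examples 1 and 2. A simpler example has one regressor of very unequal scale across 20 homogeneous units. There, a 5% test with 10,000 starts rejects about half the time.

Second, lowering the nominal level cannot recover AO's conditional guarantee. With two starts, the rejection probability given the reported groups can be arbitrarily close to one at any positive level.

Third, random starts impose a worst-case cost on all tests, including those that account for them exactly. We bound the conditional power of every test of correct size. For an effect of a fixed number of standard errors, the bound tends to $\alpha$ as $L$ grows.

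Fourth, a correction need not always cost a factor of $L$. We pool the truncation sets of the runs that reach the reported solution. The resulting $p$-value controls the unconditional size. When these sets coincide, it equals AO's $p$-value divided by the share of runs that reach the solution.

Our negative results are worst-case statements about the procedure as described in AO. They do not measure the distortion in AO's simulations or applications.

### Relation to the literature

**Selective conditional inference.** The framework is that of Fithian, Sun and Taylor (2014), applied to clustering by Gao, Bien and Witten (2024). Conditioning on the path of one $k$-means run is due to Chen and Witten (2023). AO and Wan, Sun and Xu (2025) develop panel versions.

The closest work on multiple starts is Akgün, Pirotte, Urga and Yang (2026). For pairwise comparisons after Panel Kmeans, they condition on the outcome of the whole multiple-start procedure and prove asymptotic validity. It is thus known that the choice among runs can be included in the conditioning event. We determine the worst-case cost of leaving it out, and we prove a power loss in clusterwise regression that including it cannot avoid.

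**Inference on winners.** Our construction reduces the panel problem to inference on the largest of several normal variables, a problem studied by Andrews, Kitagawa and McCloskey (2024) and Hoff and Tokdar (2025). The formula $1-(1-\alpha)^L$ (Šidák, 1967) and the scale $\sqrt{2\log L}$ are classical for such maxima. Our contribution is to show that a clustering algorithm can generate this problem in fixed dimension. Goeman and Solari (2024) compare conditional and unconditional error control in general.

**Local minima.** Lederman et al. (2026) show that, in high dimensions and at high noise, essentially every partition is a fixed point of Lloyd's algorithm. Our common-design example uses this phenomenon.

Section 2 describes the setting. Section 3 derives the size of the test, Section 4 gives the limits on corrections, and Section 5 presents the pooled test. Section 6 concludes. Proofs are in the appendices.

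*Notation:* $\operatorname{dir}(v)=v/\|v\|$. The $\chi^2_q$ distribution is denoted by $\nu$, and $F(z)=\Pr(|N(0,1)|\le z)$.

## 2. Settings

### 2.1. Model and estimator

We observe
$$Y_i=X_iB_i+\varepsilon_i,\qquad i=1,\dots,N,$$
where $X_i$ is a nonrandom $T\times K$ matrix and the $\varepsilon_i$ are independent $N(0,I_T)$ vectors. We call $(X_1,\dots,X_N)$ the design and stack the outcomes in $Y$. The number of groups $G$ is prespecified.

A partition is a vector $\gamma=(g_1,\dots,g_N)\in\{1,\dots,G\}^N$. Let $X_\gamma$ be the $NT\times GK$ matrix that places $X_i$ in column block $g_i$. When it has full column rank, define
$$\hat\theta(\gamma)=(X_\gamma'X_\gamma)^{-1}X_\gamma'Y,\qquad \theta(\gamma)=\mathrm E\,\hat\theta(\gamma),\qquad Q(\gamma)=\|Y-X_\gamma\hat\theta(\gamma)\|^2 .$$
The vector $\theta(\gamma)$ is AO's pseudo-true parameter. The individual $X_i$ need not have full rank, which AO identify as the advantage of clusterwise regression (their Remark 3).

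A *run* begins at a *start*, a partition with independent uniform labels. It computes $\hat\theta$, assigns each unit to the group minimizing $\|Y_i-X_i\hat\theta_g\|^2$, and repeats until the partition is unchanged. Ties go to the lowest label. A run that meets a rank-deficient $X_\gamma$ is discarded. The *path* of a run is its sequence of partitions. There are finitely many possible paths, because $Q$ decreases strictly until $\hat\theta$ stops changing.

We draw $L$ starts, independently of each other and of $Y$, and obtain outputs $\gamma_1,\dots,\gamma_L$. The reported partition is $\hat\gamma=\gamma_{\ell^*}$, where $\ell^*$ is the first index minimizing $Q(\gamma_\ell)$. If all runs are discarded, nothing is rejected.

### 2.2. The selective test

The null hypothesis is $H_0:R\theta(\hat\gamma)=r$, where $R$ has full row rank $q$. Define
$$\Omega_\gamma=R(X_\gamma'X_\gamma)^{-1}R',\qquad A_\gamma=X_\gamma(X_\gamma'X_\gamma)^{-1}R'\Omega_\gamma^{-1/2},\qquad U_\gamma=\Omega_\gamma^{-1/2}\{R\hat\theta(\gamma)-r\}.$$
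The Wald statistic is $W_\gamma=\|U_\gamma\|^2$, and the perturbed data are
$$y_\gamma(\phi)=Y+A_\gamma\{\phi\operatorname{dir}(U_\gamma)-U_\gamma\},\qquad\phi>0 .$$
The truncation set $\mathcal T_\ell$ consists of the $\phi^2$ for which run $\ell$, applied to $y_{\gamma_\ell}(\phi)$, follows its observed path. AO's $p$-value for that run is
$$p_\ell=\frac{\nu(\mathcal T_\ell\cap[W_{\gamma_\ell},\infty))}{\nu(\mathcal T_\ell)},$$
and the reported $p$-value is $p^*=p_{\ell^*}$.

A general test may use the data, all the starts and additional randomness.

**Definition 1.** The *selective Type I error* of a test at a partition $\gamma$ with $R\theta(\gamma)=r$ is $\Pr(\text{reject}\mid\hat\gamma=\gamma)$. Its *size* is $\Pr(R\theta(\hat\gamma)=r\text{ and reject})$.

AO aim to bound the first quantity by $\alpha$ at every such partition. Doing so also bounds the second.

## 3. Size of the Selective Test

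### 3.1. The worst case

The *three-regressor class* consists of the models with
$$K=T=3,\qquad G=2,\qquad R=(1,0,0,-1,0,0),$$
in which the $B_i$ take exactly two values. The number of units is unrestricted.

**Theorem 1.** Let $L\ge1$ and $\alpha\in(0,1)$, and reject when $p^*\le\alpha$.

(a) For every design, coefficients and hypothesis, the size is at most $1-(1-\alpha)^L$.

(b) The supremum of the size over the three-regressor class, with $r=0$ and group coefficients $(0,0,0)'$ and $(0,0,1)'$, equals $1-(1-\alpha)^L$.

In part (b) the number of groups is correct, the groups have distinct coefficients, and the tested coefficient is zero for every unit.

### 3.2. The design

Fix integers $n$ and $J$, thresholds $0<t_1<\dots<t_J<1$, and a large number $h$. Put $H=h^{J+2}$ and $s_j=h^{J+1-j}$ for $j=0,\dots,J$. There are $n$ units of type A, $n$ units of type B, and $J$ auxiliary units, with regressor matrices
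$$
X_{\mathrm A}=\begin{pmatrix}H&0&-H\\0&0&H\\0&s_0&0\end{pmatrix},\quad
X_{\mathrm B}=\begin{pmatrix}0&H&-H\\0&0&H\\0&0&0\end{pmatrix},\quad
X_{(j)}=s_j\begin{pmatrix}1-t_j&t_j&0\\0&0&0\\0&0&0\end{pmatrix}. \tag{1}
$$
Type A units have coefficient $(0,0,0)'$ and type B units have $(\delta,0,1)'$. Each auxiliary unit has one of these two coefficients. Theorem 1 uses $\delta=0$. Let $Z_j$ be the first outcome of auxiliary unit $j$.

The first iteration separates the two types. It also sends to the type B group the auxiliary units whose thresholds exceed a number determined by the start. We call the first of these units the *anchor*.

Type B units carry no information about the first coefficient, so the anchor $j$ essentially determines its estimate in that group. The Wald statistic is then close to $Z_j^2$, and the criterion is close to a common term minus $Z_j^2$. The path depends on the signs of the $Z_k$ but not on their magnitudes, so truncation has almost no effect. Suitable thresholds make the anchor nearly uniform on $\{1,\dots,J\}$. For large $J$, each start therefore draws a fresh normal variable, and the largest in absolute value is reported.

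### 3.3. Homogeneous panels

The distortion also occurs with nonsingular unit designs and no heterogeneity.

**Theorem 2.** Let $G=2$ and $B_i=0$ for all $i$. Test equality of the two coefficient vectors by rejecting when $p^*\le\alpha$.

(a) Let $K=T=1$ and $X_i=h^{-i}$. As $h\to\infty$ with $N$ and $L$ fixed, the size converges to a limit in
$$\big[\,1-e^{-\alpha d},\;1-(1-\alpha)^d\,\big],\qquad d=\sum_{j=1}^{N-1}\{1-(1-2^{-j})^L\}.$$

(b) Let $X_i=I_T$ for all $i$. If $L$ is fixed, $N\to\infty$ and $T\ge3N\log N$, the size converges to $1-(1-\alpha)^L$.

For $N=20$, $L=10{,}000$ and $\alpha=0.05$, part (a) gives $d\approx13.6$ and a limit between $0.49$ and $0.51$.

Part (b) is a grouped fixed effects model without covariates, in which we test equality of the group time effects. It satisfies the common-design assumption of AO's Theorems 1 and 2, and both of their estimators reduce to $k$-means.

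**Remark 1.** One could shrink the truncation set by requiring all $L$ runs to keep their paths. The proofs show that the smaller set still has $\nu$-measure tending to one in these examples. Theorems 1(b) and 2 therefore hold for that variant too. The missing constraint is the comparison of criterion values.

## 4. Limits to Valid Inference

By Theorem 1, the largest fixed cutoff for $p^*$ that keeps the size at most $\alpha$ in all designs is
$$\alpha_L=1-(1-\alpha)^{1/L}.$$
No positive cutoff controls the selective Type I error.

**Theorem 3.** Let $L\ge2$ and $\tau\in(0,1)$, and reject when $p^*\le\tau$. The supremum of the selective Type I error over the three-regressor class, over $r$, and over partitions satisfying the null, is one.

A test built on the full selection event escapes Theorem 3, but it is subject to the next bound. For $Z\sim N(\mu,1)$, define
$$\beta_L(\mu)=\frac{\mathrm E\big[F(|Z|)^{L-1}\,\mathbf 1\{F(|Z|)^L\ge1-\alpha\}\big]}{\mathrm E\big[F(|Z|)^{L-1}\big]} .$$
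In particular, $\beta_1(\mu)$ is the power of the two-sided test with known groups.

**Theorem 4.** Fix $L\ge1$, $\alpha\in(0,1)$, $\mu>0$ and $\eta>0$, and let $r=0$. There are a design of the form (1), a set $\Gamma$ of partitions, and models $P_{\gamma,\pm}$, $\gamma\in\Gamma$, in the three-regressor class with the following properties. Under $P_{\gamma,\pm}$ the true partition is $\gamma$ and $|R\theta(\gamma)|=\mu\,\Omega_\gamma^{1/2}$.

(a) Every test whose size is at most $\alpha$ for all two-group models with this design satisfies
$$\min_{\gamma\in\Gamma,\,\pm}P_{\gamma,\pm}(\text{reject}\mid\hat\gamma=\gamma)\le\beta_L(\mu)+\eta .$$

(b) For the test that rejects when $p^*\le\alpha_L$, this minimum is at least $\beta_L(\mu)-\eta$.

(c) If $L\to\infty$ and $\mu_L/\sqrt{2\log L}\to c\in[0,1)$, then
$$\beta_L(\mu_L)\to\Pr\{V_c\le-\log(1-\alpha)\}<1,$$
where $V_c$ is gamma distributed with shape $1-c$ and unit scale. For $c=0$ the limit is $\alpha$.

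Part (a) includes every test that controls the selective Type I error. It bounds power on the event that the groups are recovered exactly, although that event is rare in this design because the auxiliary units are hard to classify. With one start, the attainable conditional power is that of known groups. With many starts, it cannot approach one below $\sqrt{2\log L}$ standard errors, to first order.

## 5. A Pooled Test

The cutoff $\alpha_L$ is severe when most runs agree. Let $\mathcal K=\{\ell:\gamma_\ell=\hat\gamma\}$ and define
$$
p^\dagger=\frac{\nu\big([W_{\hat\gamma},\infty)\cap\bigcup_{\ell\in\mathcal K}\mathcal T_\ell\big)}{L^{-1}\sum_{\ell\in\mathcal K}\nu(\mathcal T_\ell)} . \tag{2}
$$
Each $\mathcal T_\ell$ is obtained from a stored path by AO's quadratic formulas, so no further runs are needed.

**Theorem 5.** Reject when $p^\dagger\le\alpha$.

(a) For every $L$, design, coefficients and hypothesis, the size is at most $\alpha$. This holds conditionally on the starts, and for any rule that chooses $\hat\gamma$ among $\gamma_1,\dots,\gamma_L$.

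(b) With the rule of Section 2.1, the supremum of the size over the three-regressor class is at least $1-(1-\alpha/L)^L\ge1-e^{-\alpha}$.

If the pooled truncation sets coincide, then $p^\dagger=p^*L/|\mathcal K|$. This is the Bonferroni correction when one run finds the solution, and no correction when all do.

**Remark 2.** The proof of (a) uses only that the output of a run is a function of its path. Outputs may therefore be relabeled by a fixed rule before the hypothesis and truncation sets are formed. Runs that differ only in their labels are then pooled.

## 6. Conclusion

Keeping the best of $L$ starts can distort the selective test as much as keeping the best of $L$ independent tests. In the worst case it also limits the power of every valid procedure. The pooled test restores size control using only the runs already made, but it does not provide a guarantee conditional on the groups.

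Our fixed-dimensional examples use very unequal designs, and our common-design example uses a growing dimension. The worst-case size under a common design with fixed $K$ and $G$ remains open.

## Appendices

## A. Technical Appendix for the Upper Bounds

### A.1. Lemmas

The first lemma is the argument behind AO's Theorem 1. We include it to show that it needs no restriction on the unit designs.

**Lemma A.1.** Suppose $R\theta(\gamma)=r$. Then $W_\gamma\sim\nu$ is independent of the map $y_\gamma(\cdot)$, and $Y=y_\gamma(W_\gamma^{1/2})$. Consequently, $p_\ell$ is uniform given any path of run $\ell$ that ends at $\gamma$ and has positive probability.

*Proof.* We have $A_\gamma'A_\gamma=I_q$ and $U_\gamma=A_\gamma'\varepsilon\sim N(0,I_q)$. The vector $Y-A_\gamma U_\gamma=\mathrm EY+(I-A_\gamma A_\gamma')\varepsilon$ is independent of $U_\gamma$, and the norm and direction of $U_\gamma$ are independent. Given the start and $y_\gamma(\cdot)$, a path occurs exactly when $W_\gamma$ lies in its truncation set. The probability integral transform gives the last claim. ∎

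The second lemma is a greedy covering argument, in the spirit of the proofs of one-sided maximal inequalities.

**Lemma A.2.** Let $S_1,\dots,S_m\subset[0,\infty)$ be Borel sets, let $\tau>0$, and put $\mathcal I(w)=\{i:w\in S_i\}$. Let $E$ be the set of $w$ such that $\mathcal I(w)\ne\emptyset$ and
$$\nu\Big([w,\infty)\cap\bigcup_{i\in\mathcal I(w)}S_i\Big)\le\tau\sum_{i\in\mathcal I(w)}\nu(S_i).$$
Then $\nu(E)\le\tau\sum_{i=1}^m\nu(S_i)$.

*Proof.* Fix $\eta>0$ and set $E_1=E$. If $E_k$ is nonempty, choose $w_k\in E_k$ with $\nu(E_k\cap[0,w_k))\le\eta$. This is possible because $\nu$ has no atoms. Set $E_{k+1}=E_k\setminus\bigcup_{i\in\mathcal I(w_k)}S_i$. Since $w_k\in E$,
$$\nu(E_k\setminus E_{k+1})\le\eta+\tau\sum_{i\in\mathcal I(w_k)}\nu(S_i).$$
The index sets $\mathcal I(w_k)$ are nonempty and disjoint, so the process exhausts $E$ within $m$ steps. Sum over $k$ and let $\eta\to0$. ∎

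### A.2. Proof of Theorem 1(a)

Let $\rho(Y)$ be the probability, given $Y$, that one random run ends at a partition satisfying the null and has a $p$-value of at most $\alpha$. Lemma A.1 gives $\mathrm E\rho(Y)\le\alpha$. The runs are independent given $Y$. By Jensen's inequality, the probability that some run rejects a true null is
$$1-\mathrm E\{1-\rho(Y)\}^L\le1-(1-\alpha)^L .\qquad∎$$

### A.3. Proof of Theorem 5(a)

Fix the starts and a partition $\gamma$ with $R\theta(\gamma)=r$. Let $p^\dagger_\gamma$ be (2) with $\gamma$ in place of $\hat\gamma$, and set it to infinity if no run ends at $\gamma$.

Condition on $y_\gamma(\cdot)$. For each $\ell$ and each path $\pi$ ending at $\gamma$, let
$$S_{\ell,\pi}=\{\phi^2:\text{run }\ell\text{ follows }\pi\text{ on }y_\gamma(\phi)\}.$$
The members of this finite family that contain $W_\gamma$ are exactly the sets $\mathcal T_\ell$ with $\gamma_\ell=\gamma$. Hence $p_\gamma^\dagger\le\alpha$ implies $W_\gamma\in E$, where $E$ is the set of Lemma A.2 with $\tau=\alpha/L$. By Lemmas A.1 and A.2,
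$$\Pr(p_\gamma^\dagger\le\alpha)\le\frac\alpha L\,\mathrm E\sum_{\ell,\pi}\nu(S_{\ell,\pi})=\frac\alpha L\sum_{\ell=1}^L\Pr(\gamma_\ell=\gamma).$$
The sum of these bounds over all $\gamma$ satisfying the null is at most $\alpha$. ∎

## B. Technical Appendix for the Three-Regressor Design

### B.1. Lemmas

Let $Y^0$ be the mean of $Y$ under design (1) when $\delta=0$. It equals $(-H,H,0)'$ for type B units and zero for all others. Put $\xi=Y-Y^0$ and $\sigma_j=s_j(1-t_j)$. Let $\iota_j$ be the coordinate vector for which $Z_j=\iota_j'\xi$.

A start is *regular* if each label contains units of both types and $u_1\ne u_2$. Here $u_g$ is the share of type B among the non-auxiliary units with label $g$. Its *midpoint* is $\bar u=(u_1+u_2)/2\in(0,1)$.

We require that no threshold equals the midpoint of a regular start and that $t_J$ exceeds all such midpoints. For a regular start, let $O$ be the label with the larger $u_g$, and let $I=\min\{j:t_j>\bar u\}$.

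A partition is *anchored at $j$* if one group, called $a$, contains all type A units, the other, called $b$, contains all type B units, and $j$ is the first auxiliary unit in $b$. Let $\Gamma$ be the set of anchored partitions. Write $\gamma(o,j,Z)$ for the partition anchored at $j$ in which $b$ has label $o$ and contains auxiliary unit $k>j$ exactly when $Z_kZ_j>0$.

Auxiliary units have no third regressor. For every $\gamma\in\Gamma$, the vector $Y^0$ is therefore fitted exactly by the coefficients $(0,0,0)'$ in $a$ and $(0,0,1)'$ in $b$. It follows that
$$A_\gamma'Y^0=0,\qquad\text{and}\qquad R\theta(\gamma)=0\ \text{ when }\delta=0. \tag{3}$$

**Lemma B.1.** Fix $n$, $J$, the thresholds and a regular start. Let $h\to\infty$, with $r=o(1/s_1)$. Consider data $Y^0+\xi_h$, where $\xi_h\to\xi$ and $Z_k=\iota_k'\xi\ne0$ for all $k$. For all large $h$, the run follows a path determined by the start and the signs of $Z_1,\dots,Z_J$, and ends at $\gamma=\gamma(O,I,Z)$. Moreover,
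$$Q(\gamma)\to C(\xi)-Z_I^2,\qquad\sigma_I\Omega_\gamma^{1/2}\to1,\qquad\nu(\mathcal T)\to1,\qquad p\to1-F(|Z_I|),$$
where $C(\xi)$ does not depend on the start.

*Proof.* *Step 1: the first iteration.* After division by $H^2$, the loss functions of type A and type B units converge, coefficient by coefficient, to
$$(\theta_1-\theta_3)^2+\theta_3^2\qquad\text{and}\qquad(\theta_2-\theta_3+1)^2+(\theta_3-1)^2 .$$
Those of auxiliary units converge to zero. For a group containing both types, the limiting total loss is strictly convex, so
$$\hat\theta_g\to(u_g,\;u_g-1,\;u_g)'.$$

At this value the two displayed losses are $u_g^2$ and $(1-u_g)^2$. The loss of auxiliary unit $k$, divided by $s_k^2\to\infty$, tends to $(u_g-t_k)^2$. Thus label $O$ receives exactly the type B units and the auxiliary units with $t_k>\bar u$. The new partition is anchored at $I$.

*Step 2: least squares at a partition anchored at $j$.* In group $a$, divide the three regressor columns by $H,s_0,H$. They converge to linearly independent vectors supported on type A units.

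In group $b$, divide the columns by $\sigma_j,H,H$. The first converges to $\iota_j$, because $s_k/s_j\to0$ for $k>j$. The other two converge to linearly independent vectors supported on type B units.

Since $Y^0$ is fitted exactly and $\xi_h$ converges,
$$\hat\theta_a=O(1/s_0),\qquad\sigma_j\hat\theta_{b,1}\to Z_j,\qquad\hat\theta_{b,2}=O(1/H),\qquad\hat\theta_{b,3}=1+O(1/H).$$
The projection matrices also converge. Apart from $\iota_j$, the limiting columns are the same for all anchored partitions and are orthogonal to $\iota_j$. Hence $Q\to C(\xi)-Z_j^2$.

Finally, consider the weight vector $X_\gamma(X_\gamma'X_\gamma)^{-1}R'$, whose norm is $\Omega_\gamma^{1/2}$. Its part in group $a$ is $O(1/H)$, and its part in group $b$ is $\pm\{\iota_j+o(1)\}/\sigma_j$. With (3) and $\sigma_jr\to0$, we obtain
$$\sigma_j\Omega_\gamma^{1/2}\to1,\qquad A_\gamma\to\pm\iota_j,\qquad U_\gamma\to\pm Z_j, \tag{4}$$
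with the same sign in the last two limits.

*Step 3: the next assignment.* A non-auxiliary unit has bounded loss in its own group and loss of order $H^2$ in the other, so it stays. The fitted values for the first outcome of auxiliary unit $k$ are
$$f_a=O(s_k/s_0),\qquad f_b=\frac{s_k}{s_j}\Big\{\frac{1-t_k}{1-t_j}Z_j+o(1)\Big\}.$$
In particular, $f_a\to0$ and $f_a/f_b\to0$. Its loss in $a$ minus its loss in $b$ is
$$(f_b-f_a)\{2Z_k+o(1)-f_a-f_b\}.$$
This tends to $-\infty$ for $k<j$ and to $Z_j^2>0$ for $k=j$. For $k>j$ it eventually has the sign of $Z_jZ_k$.

Every partition anchored at $j$ is therefore mapped to $\gamma(o,j,Z)$, with the same label $o$. That partition is itself anchored at $j$, so it is a fixed point. This proves the claim about the path.

*Step 4: truncation.* Fix $\phi>0$. By (4), $y_\gamma(\phi)-Y^0$ converges to $\xi$ with $Z_I$ replaced by $\phi\operatorname{sign}(Z_I)$. No sign changes. Steps 1–3, applied to this sequence, show that every regular start keeps its path for all large $h$. Dominated convergence gives $\nu(\mathcal T)\to1$. The limit of $p$ follows from (4) and
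$$|p-\nu([W_\gamma,\infty))|\le1-\nu(\mathcal T).\qquad∎ \tag{5}$$

**Lemma B.2.** Fix $L$, $J$ and a probability vector $\omega$ on $\{1,\dots,J\}$ with positive entries. Let $r$ be zero, or depend on the design with $r=o(1/s_1)$ as $h\to\infty$. There is a sequence of designs (1), indexed by $n\to\infty$, with the following property.

One can construct independent pairs $(O_\ell,I_\ell)$, independent of $Y$, with $\Pr(O_\ell=o,I_\ell=j)=\omega_j/2$, such that whenever $\|\mathrm E\xi\|$ stays bounded:

(i) with probability tending to one, $\gamma_\ell=\gamma(O_\ell,I_\ell,Z)$ for all $\ell$, and $\ell^*$ is the first maximizer of $|Z_{I_\ell}|$;

(ii) $p_\ell-\{1-F(|Z_{I_\ell}|)\}\to0$ in probability for all $\ell$.

Along this sequence, $h\to\infty$ and $\sigma_j\Omega_\gamma^{1/2}\to1$ for all partitions anchored at $j$.

*Proof.* Let $n_{\mathrm A}$ and $n_{\mathrm B}$ count the units of each type with starting label 1. They are independent $\mathrm{Bin}(n,1/2)$ variables. The start is regular if both lie strictly between $0$ and $n$ and they differ. This has probability tending to one.

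With $v=n_{\mathrm A}+n_{\mathrm B}$,
$$2\bar u=\frac{n_{\mathrm B}}v+\frac{n-n_{\mathrm B}}{2n-v}.$$
For fixed $v\ne n$, this is strictly monotone in $n_{\mathrm B}$. Each pair of counts has probability $O(1/n)$. Every atom of $\bar u$ therefore has probability at most
$$\Pr(v=n)+\Pr(|v-n|>n^{3/4})+O(n^{-1/4})\to0 .$$
We can thus choose thresholds, satisfying our requirements, for which $\Pr(I=j)\to\omega_j$.

Exchanging the two labels preserves $\bar u$ and changes $O$. Hence the pair $(O,I)$ of each start can be coupled to a pair with the stated law, so that the two agree with probability tending to one.

Suppose first that $\mathrm E\xi=0$. Almost surely, the $|Z_j|$ are positive and distinct. For fixed $n$, Lemma B.1 applies to all of the finitely many regular starts. Runs with the same anchor end at the same partition up to labels and have equal criteria. Runs with different anchors are eventually ranked by $|Z_j|$. Choosing $h=h_n$ large enough proves the claims in this case.

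For other means, the Cauchy–Schwarz inequality bounds the probability of any event by $e^{\|\mathrm E\xi\|^2/2}$ times the square root of its probability under $\mathrm E\xi=0$. The exceptional events therefore remain negligible. ∎

### B.2. Proofs of Theorems 1(b) and 5(b)

Take $\delta=0$, $r=0$ and $\omega$ uniform. By (3) and Lemma B.2, the null holds at $\hat\gamma$ with probability tending to one. Let $D$ be the number of distinct values among $I_1,\dots,I_L$. The variables $1-F(|Z_j|)$ are independent and uniform, and the winning run has the smallest of those visited. Hence
$$\Pr(p^*\le\alpha)\to1-\mathrm E(1-\alpha)^D .$$
Since $\Pr(D<L)\le L^2/J$, letting $J\to\infty$ proves Theorem 1(b).

When the anchors are distinct, $\mathcal K$ has one element and $p^\dagger=Lp^*$. The same calculation at level $\alpha/L$ proves Theorem 5(b). ∎

### B.3. Proof of Theorem 3

Take $J=2$ and $\omega=(1-\eta,\eta)$. Give auxiliary unit 1 the type B coefficient, with $\delta=\mu/\sigma_1$, and give auxiliary unit 2 the type A coefficient. Then $Z_1\sim N(\mu,1)$ and $Z_2\sim N(0,1)$.

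Let $\gamma$ be a partition anchored at 2, and set $r=R\theta(\gamma)$. Auxiliary unit 1 lies in group $a$, where the contrast weights are $O(1/H)$. Thus $r=O(\mu/H)=o(1/s_1)$, and Lemma B.2 applies.

Let $F(z)=1-\tau$, and let $\lambda=1-\eta^L-(1-\eta)^L$ be the probability that both anchors are visited. As $n\to\infty$,
$$\Pr(p^*>\tau\mid\hat\gamma=\gamma)\to\frac{\eta^LF(z)+\lambda\Pr(|Z_1|<|Z_2|<z)}{\eta^L+\lambda\Pr(|Z_1|<|Z_2|)} .$$
As $\eta\to0$, we have $\eta^L/\lambda\to0$ because $L\ge2$. The limit of the ratio is then at most
$$\frac{\Pr(|Z_1|<z)}{\Pr(|Z_1|<\mu/2)\Pr(Z_2>\mu/2)}=\exp\{-\mu^2/4+O(\mu)\},$$
which tends to zero as $\mu\to\infty$. ∎

### B.4. Proof of Theorem 4

Use Lemma B.2 with $\omega$ uniform. Let $P_0$ be the law with $\delta=0$. For $\gamma\in\Gamma$, let $P_{\gamma,\pm}$ have true partition $\gamma$ and $\delta=\pm\mu\Omega_\gamma^{1/2}$.

If $\gamma$ is anchored at $j$, then $\|\mathrm E\xi\mp\mu\iota_j\|\to0$ under $P_{\gamma,\pm}$. This law is therefore within $o(1)$, in total variation, of the law $P'_{j,\pm}$ under which $\xi\sim N(\pm\mu\iota_j,I)$. Here and below, $o(1)$ refers to $n\to\infty$ with $J$ fixed.

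Let $\gamma^\circ=\gamma(O_\ell,I_\ell,Z)$, where $\ell$ is the first maximizer of $|Z_{I_\ell}|$. Put $E_\gamma=\{\gamma^\circ=\gamma,\ D=L\}$. Under $P_0$ and $P'_{j,\pm}$, the signs of the $Z_k$, $k\ne j$, are fair and independent of their magnitudes. Therefore
$$\Pr(E_\gamma\mid Z_j=z)=\frac L{2J}\Pr(D=L)\,2^{-(J-j)}F(|z|)^{L-1}, \tag{6}$$
$$\Pr(\gamma^\circ=\gamma,\ D<L)\le L^3J^{-2}\,2^{-(J-j)} .$$
These expressions do not depend on $n$. Consequently, we may replace $P_{\gamma,\pm}(\,\cdot\mid\hat\gamma=\gamma)$ by $P'_{j,\pm}(\,\cdot\mid E_\gamma)$ with error $O(1/J)+o(1)$, uniformly in $\gamma$ and in the test. By (6), the conditional density of $Z_j$ given $E_\gamma$, when its unconditional mean is $m$, is
$$f_m(z)\propto F(|z|)^{L-1}e^{-(z-m)^2/2}.$$

*Part (a).* Under $P_0$ the null holds at every $\gamma\in\Gamma$. The events $E_\gamma$ are disjoint and have total probability $1-O(1/J)$. For a test of size at most $\alpha$, some $\gamma$ must therefore satisfy
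$$P_0(\text{reject}\mid E_\gamma)\le\alpha+O(1/J)+o(1).$$
For this $\gamma$, let $\psi(z)=\Pr(\text{reject}\mid E_\gamma,Z_j=z)$. This function is the same under $P_0$ and $P'_{j,\pm}$.

Put $\bar f=(f_\mu+f_{-\mu})/2$. The ratio $\bar f/f_0$ is proportional to $\cosh(\mu z)$, so it increases with $|z|$. The function $\psi^*(z)=\mathbf 1\{F(|z|)^L\ge1-\alpha\}$ satisfies $\int\psi^*f_0=\alpha$ and $\int\psi^*\bar f=\beta_L(\mu)$.

Let $\kappa$ be the value of $\bar f/f_0$ at the cutoff of $\psi^*$. As in the Neyman–Pearson lemma, $(\psi^*-\psi)(\bar f-\kappa f_0)\ge0$. Integrating gives
$$\int\psi\bar f\le\beta_L(\mu)+\kappa\Big(\int\psi f_0-\alpha\Big)\le\beta_L(\mu)+O(1/J)+o(1).$$
The left side is the average of the two conditional powers. Taking $J$ large, and then $n$ large, proves (a).

*Part (b).* By Lemma B.2, on $E_\gamma$ the test $p^*\le\alpha_L$ agrees with $\psi^*(Z_j)$ outside an event of probability $o(1)$. By symmetry, $\int\psi^*f_{\pm\mu}=\beta_L(\mu)$.

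*Part (c).* For $v\in(0,L)$, define $z_v$ by $L\{1-F(z_v)\}=v$. Under $f_\mu$, the variable $V=L\{1-F(|Z_j|)\}$ has density proportional to
$$(1-v/L)^{L-1}\,\frac{\cosh(\mu z_v)}{\cosh(\mu z_1)},$$
and $\beta_L(\mu)=\Pr(V\le L\alpha_L)$.

We have $z_1\sim\sqrt{2\log L}$. The normal hazard rate at $z$ is at least $z$ and is asymptotic to $z$. Hence $z_1(z_v-z_1)\to\log(1/v)$ for each $v$, and $z_1(z_v-z_1)\le\log(1/v)$ for $v\le1$.

With $\mu=\mu_L$, the ratio of hyperbolic cosines thus tends to $v^{-c}$. For any $c'\in(c,1)$ it is eventually bounded by $\max(1,v^{-c'})$. Also $(1-v/L)^{L-1}\le e^{-v/2}$ for $L\ge2$. By dominated convergence, the density of $V$ converges to the density proportional to $v^{-c}e^{-v}$. Since $L\alpha_L\to-\log(1-\alpha)$, the claim follows. ∎

## C. Technical Appendix for Homogeneous Panels

### C.1. Proof of Theorem 2(a)

Index the units by $0,\dots,N-1$, and write $s_i$ for the regressor and $Z_i$ for the outcome of unit $i$. Call the group containing unit 0 group $a$. A partition is anchored at $j$ if $j$ is the first unit in the other group $b$. A start is anchored at $j$ with probability $2^{-j}$, and is discarded with the remaining probability $2^{-(N-1)}$.

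At a partition anchored at $j$, as $h\to\infty$,
$$s_0\hat\theta_a\to Z_0,\qquad s_j\hat\theta_b\to Z_j,\qquad Q\to\|Y\|^2-Z_0^2-Z_j^2,\qquad A_\gamma\to\pm\iota_j .$$
For $k\ge1$, the fitted values are $f_a=O(s_k/s_0)$ and $f_b=(s_k/s_j)\{Z_j+o(1)\}$. Unit 0 stays in $a$ because its fitted value in $b$ diverges. Steps 3 and 4 of Lemma B.1 now apply. The run keeps its anchor, $\nu(\mathcal T)\to1$, and $p\to1-F(|Z_j|)$.

The size therefore tends to $1-\mathrm E(1-\alpha)^D$, where $D$ is the number of anchors visited and $\mathrm ED=d$. Jensen's inequality gives the upper endpoint.

For the lower endpoint, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, a product of nonnegative decreasing functions of distinct counts has expectation at most the product of the expectations. Thus
$$\mathrm E(1-\alpha)^D\le\prod_j\{1-\alpha\Pr(j\text{ is visited})\}\le e^{-\alpha d}.\qquad∎$$

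### C.2. Proof of Theorem 2(b)

With probability tending to one, every start has two nonempty groups. Condition on such starts. Consider one of them, with group sizes $n_1,n_2$ and group means $\bar Y_1,\bar Y_2$. A unit $i$ in group 1 stays there if
$$(\bar Y_1-\bar Y_2)'(2Y_i-\bar Y_1-\bar Y_2)>0 .$$
This is a sum of $T$ independent products of centered, jointly normal variables. In each product, the first factor has variance $1/n_1+1/n_2\ge4/N$, and its covariance with the second factor equals this variance. The second factor has variance at most 5. Their correlation $\rho$ is therefore positive, with $\rho^2\ge4/(5N)$.

For standard normal $V_1,V_2$ with correlation $\rho<1$,
$$\mathrm E\exp\{-\rho V_1V_2/(1-\rho^2)\}=(1-\rho^2)^{1/2}.$$
By Markov's inequality, the unit moves with probability at most $(1-\rho^2)^{T/2}\le N^{-6/5}$. If $\rho=1$, this probability is zero. The same holds in group 2. Hence the set $\mathcal E$ of outcomes for which all $L$ starts are fixed points has probability at least $1-LN^{-1/5}$.

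For start $\ell$, with partition $\gamma$, let $\mathcal T_\ell^\circ=\{\phi^2:y_\gamma(\phi)\in\mathcal E\}$. Lemma A.1 gives $\mathrm E\,\nu(\mathcal T^\circ_\ell)=\Pr(Y\in\mathcal E)\to1$. On $\mathcal E$ we have $\mathcal T_\ell\supseteq\mathcal T_\ell^\circ$. By (5), each $p_\ell$ differs by $o_p(1)$ from the untruncated $p$-value of its starting partition.

Let $v_\ell\in\mathbb R^N$ be the centered and normalized label vector of start $\ell$. The Wald statistic of that partition is $W_\ell=\sum_{t=1}^T(v_\ell'Y_{\cdot t})^2$. Its criterion is the total centered sum of squares minus $W_\ell$. On $\mathcal E$, the winning run therefore has the largest $W_\ell$.

For $\ell\ne m$, the law of large numbers gives $v_\ell'v_m\to0$ in probability. Given the starts, the summands of $(W_1,\dots,W_L)$ are independent over $t$, with bounded moments and covariances $2(v_\ell'v_m)^2$. Lyapunov's central limit theorem yields
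$$\big((W_\ell-T)/\sqrt{2T}\big)_{\ell\le L}\to_dN(0,I_L).$$
Thus $p^*$ converges in distribution to the minimum of $L$ independent uniform variables. The null holds at every partition, which completes the proof. ∎
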